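# Extremal Singularity Orders and Doubly Exponential Lower Bounds for Linear Task Grammars

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic linear task grammar generates regression tasks by multiplying matrices from a shared library. Saravanan, Salla, and Kota (2026) convert a predictive rate $\delta$ into a rate $\delta^{1/\kappa}$ for the library, where $\kappa$ is the grammar singularity order, and give examples with $\kappa=1$ and $\kappa=2$. We determine how large a finite $\kappa$ can be. First, for $r\ge2$ modules of dimension $d\ge2$ and depth $L$ above an absolute constant, the largest finite order is

$$L^{\Theta(rd^2)},$$

while for $d=1$ it is exactly $L$. Second, one fixed language on two symbols admits, in every sufficiently large dimension, a globally identifiable grammar of order $2^{\Theta(d^2)}$ whose contextual observability and component separation are bounded below independently of $d$. Third, distinguishing this grammar from a worst-case alternative at constant distance requires $2^{2^{\Omega(d^2)}}$ observations at fixed noise level. The lower bounds rest on a fixed list of matrix equations, with dimension-dependent coefficients, whose unique solution has Łojasiewicz exponent exponential in the square of the dimension.

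## 1. Introduction

A learner that predicts well on a family of compositional tasks may still know little about the parts from which the tasks are built. Saravanan et al. (2026) quantify this gap in a model where each task applies an unobserved product of $r$ shared $d\times d$ matrices. Given $m$ tasks with $n$ examples each, they bound the predictive error by a nearly parametric rate $\delta_{m,n}$. Under a local inverse inequality and a global separation condition, they bound the structural error by $\delta_{m,n}^{1/\kappa}$. The strength of this guarantee depends on the singularity order $\kappa$, which they compute in two cases. We ask for the best bound on $\kappa$ that follows from identifiability and the size of the grammar.

Neighboring theories suggest conflicting answers. For Gaussian location mixtures with a fixed number of components, the minimax exponent does not depend on the dimension (Heinrich & Kahn, 2018; Doss et al., 2023). For a single product of distinct matrices, worst-case Łojasiewicz gradient exponents are bounded in terms of depth alone (Josz & Ouyang, 2026; Elhishi et al., 2026). For arbitrary equations of degree $L$ in $N$ scalar variables, however, the exponent at an isolated zero can be $L^N$ (Kollár, 1999, Example 1), and is at most $(2L)^N$ (Gwoździewicz, 1999). The scalar example uses a separate equation for each variable, whereas a grammar has at most $r+\dots+r^L$ programs however large $d$ is. The closest result we know for a fixed list of matrix equations comes from formal languages. The shortest word common to a fixed context-free language and a $d$-state automaton is measured by an order of vanishing in a recursion among nonnegative $d\times d$ matrices. Its worst-case length is $\exp(\Theta(d^2/\log d))$ (Pierre, 1992).

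Our first result is that task grammars reach the general algebraic bound up to a constant in the exponent, for all $r,d\ge2$ and all sufficiently large $L$. Our second is that a single two-symbol language has order $2^{\Theta(d^2)}$ at a globally identifiable, well-separated truth. Thus the exponent can depend on dimension even with a fixed number of mixture components, and the logarithmic loss in Pierre's setting does not occur. Our third is a finite-sample minimax bound for that language. The algebraic construction behind these results is stated separately.

Section 2 fixes the model and Section 3 states the theorems. Section 4 explains the construction, and Section 5 draws consequences for hardness labels. Complete proofs are in the appendices.

## 2. Task Grammars and Matrix Systems

**Programs and data.** We use the model of Saravanan et al. (2026). A language $\mathcal L$ is a nonempty set of nonempty words, called programs, of length at most $L$ over $[r]$. A library is $\Theta=(A_1,\dots,A_r)$ with $A_a\in\mathbb R^{d\times d}$ and $\|A_a\|_{\rm op}\le B$. Write

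$$A_z=A_{z_t}\cdots A_{z_1},\qquad \Phi(\Theta)=(A_z)_{z\in\mathcal L}.$$

We often name a program by the product it computes. A grammar is $\eta=(\pi,\Theta)$, where $\pi$ is a positive probability vector on $\mathcal L$. Each of $m$ independent tasks draws an unobserved $z\sim\pi$ and reveals $n\ge d+1$ independent pairs $(x,A_zx+\varepsilon)$, with independent $x\sim\mathcal N(0,I)$ and $\varepsilon\sim\mathcal N(0,\sigma^2I)$. The law of one task is $Q_\eta^{(n)}$.

**Distances and labels.** The structural distance $d_q$ is the minimum of $\|\pi-\pi'\|_1+\sum_a\|A_a-A_a'\|_F$ over symbol relabelings that preserve $\mathcal L$. The predictive distance $\bar h_X^2$ averages the squared Hellinger distances of the $m$ tasks conditional on their designs $X_i\in\mathbb R^{d\times n}$. For fixed $0<\delta<1$, designs are *good* if $(1-\delta)nI\preceq X_iX_i^\top\preceq(1+\delta)nI$ for all $i$.

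The component separation is $\gamma_{\rm comp}=\min_{z\ne z'}\|A_z-A_{z'}\|_F$. The contextual observability is

$$\Delta_{\rm ctx}=\min_{a\ne b}\mathbb E\|A_v(A_a-A_b)A_u\|_F^2,$$

where $u,v$ are the prefix and suffix around a uniform position of $z\sim\pi$.

**Singularity order.** Let $\eta^\star$ satisfy $\|A_a^\star\|_{\rm op}<B$ for all $a$. Its order $\kappa(\eta^\star)$ is the infimum of the $\kappa\ge1$ such that, for some $c>0$,

$$\bar h_X(\eta,\eta^\star)\ge c\,d_q(\eta,\eta^\star)^\kappa \tag{1}$$

for all $\eta$ near $\eta^\star$ and all good designs. Here $\eta$ ranges over the full parameter space. The duplicated-module example of Saravanan et al. has order two along a subfamily with fixed weights, and infinite order in the full space.

Let $\kappa_{\max}(r,d,L)$ be the supremum of the *finite* orders over all languages and truths. By Lemma A.1, $\kappa$ does not depend on $m,n,\sigma,\delta$.

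**Matrix systems.** A system of size $D$ has *letters* of two kinds: constants, which are fixed $D\times D$ matrices of operator norm at most one, and unknown matrices $Y=(Y_1,\dots,Y_u)$. It has finitely many equations $f(Y)=0$. Each $f$ is a formula built from letters by binary $+,-,\times$. The *height* of the system is the largest height of a formula tree. The norm of a tuple is its largest operator norm.

**Definition 2.1 (Rigidity and flatness).** A system is *rigid* if its solution set is $\{0\}$. For $C\ge1$, it is $(\tau,C)$-*flat* if for every $0<t\le1/C$ there is $Y(t)$ with

$$t/C\le\|Y(t)\|\le Ct,\qquad \|f(Y(t))\|\le Ct^\tau\quad\text{for every equation }f.$$

We apply the same terms to a pair $(\mathcal L,\Theta^\star)$, with unknown $\Theta-\Theta^\star$ and equations $A_z(\Theta)-A_z^\star=0$, ignoring the bound $B$.

## 3. Main Results

### 3.1. The extremal order

**Theorem 3.1 (Largest finite singularity order).** *There are absolute constants $c>0$ and $L_0$ such that, for every $B>0$, $r\ge2$, $d\ge2$, and $L\ge L_0$,*

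$$L^{c\,rd^2}\le\kappa_{\max}(r,d,L)\le(2L)^{rd^2}.$$

*For every $r\ge2$ and $L\ge1$, $\kappa_{\max}(r,1,L)=L$.*

The upper bound follows directly from Gwoździewicz's inequality. The new part is the lower bound, which assumes no relation among $r$, $d$, and $L$.

### 3.2. A fixed language and its minimax risk

**Theorem 3.2 (One language for all large dimensions).** *There are a finite language $\mathcal L_\star$ on two symbols and absolute constants $c,C,d_0>0$ with the following property. For each $B>0$ there is $c_B>0$ such that every $d\ge d_0$ admits a grammar $\eta^\star$ on $\mathcal L_\star$, with uniform weights, satisfying:*

1. **Separation.** *$\Delta_{\rm ctx}(\eta^\star)\ge c_B$ and $\gamma_{\rm comp}(\eta^\star)\ge c_B$.*
2. **Global identifiability.** *$Q_\eta^{(n)}=Q_{\eta^\star}^{(n)}$ implies $\eta=\eta^\star$. Outside any neighborhood of $\eta^\star$, $\bar h_X(\eta,\eta^\star)$ is bounded away from zero, uniformly over $m,n$ and good designs.*
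3. **Singularity.** *$2^{cd^2}\le\kappa(\eta^\star)\le2^{Cd^2}$.*

These grammars therefore satisfy both geometric hypotheses of the structural contraction theorem of Saravanan et al. (2026, Theorem 3.5). The next result shows that no estimator can avoid the large exponent uniformly.

**Theorem 3.3 (Doubly exponential lower bound).** *The constants and grammars of Theorem 3.2 can be chosen so that, for every $m,n,\sigma$, there is a grammar $\eta'$ on $\mathcal L_\star$ with the same weights for which*

$$\inf_{\widehat\eta}\ \max_{\eta\in\{\eta^\star,\eta'\}}\mathbb E_\eta\,d_q(\widehat\eta,\eta)\ \ge\ c_B\min\Big\{1,\frac{\sigma^2}{mn}\Big\}^{2^{-cd^2}}.$$

*In particular, this risk is at least $c_B/2$ whenever $mn\le\sigma^2\,2^{2^{cd^2}}$.*

### 3.3. The underlying matrix equations

**Theorem 3.4 (Rigid, exponentially flat systems).** *There is an absolute integer $\beta\ge1$ with the following property. Let $k\ge6$ and $u\ge1$ be integers, and let $D\ge20k(k^2+1)$ be prime. There is a rigid real system of size $2D$ with $u$ unknowns that is $(\tau,C_k)$-flat for*

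$$\tau=(k/2)^{uD^2/600}.$$

*It has at most $k^\beta$ constants, at most $uk^\beta$ equations, and height $h$ with $4^h\le k^\beta$. Its formulas depend only on $(k,u)$, and $C_k$ depends only on $k$.*

For $k=6$ and $u=1$ this is a fixed list of equations in one unknown matrix. Only the values of the constants change with $D$.

## 4. Proof Architecture

The proof has three stages:

$$\text{chain of scalar equations}\ \Longrightarrow\ \text{matrix system}\ \Longrightarrow\ \text{task grammar}.$$

**Many powers from one product.** In the classical chain $y_{i+1}=y_i^k$, each link multiplies the order of vanishing by $k$. We need about $D^2$ links from a bounded number of matrix products. In the clock-and-shift basis (Schwinger, 1960), a matrix is an array $(x_p)$ indexed by points of a plane, and multiplication is convolution with phases. The coefficient at $jp$ of a $j$-th power is $x_p^j$ plus cross terms. When orders of vanishing grow geometrically along the array, strict convexity makes the cross terms negligible. Behrend (1946) uses convexity in a related way to exclude nontrivial averages.

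**Matching the two sides.** A $j$-th power dilates the index lattice and multiplies its cell area by $j^2$. The conjugations that move between lattices preserve area, so they cannot align powers of different degrees. We resolve this by multiplying two copies of the array stretched in opposite directions. The result has degree two but dilates the lattice by $(k^2+1)/k$. Its $k$-th power, of degree $2k$, lives on the same lattice as an ordinary power of degree $k^2+1$. Equating the two with a one-step shift gives, to leading order and up to phases,

$$x_{\ell+1}^{2k}=x_\ell^{k^2+1}.$$

This implicit chain multiplies the order by more than $k/2$ at each link. A fixed-point argument handles the cross terms. Rigidity follows by examining the top and bottom rows of a hypothetical solution.

**From equations to programs.** Programs cannot add, and a two-symbol library has no spare modules for constants. We store letters in matrix blocks and simulate addition by the three-register method of Ben-Or and Cleve (1992). One module contains a block involution, so its square is independent of the stored data and serves as a second control. Appended powers of known modules then separate the mixture components.

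## 5. Consequences for Benchmark Labels

Saravanan et al. label benchmark cells by $\kappa$ together with language size, observability, component separation, and anchor exposure. In Theorem 3.2, the language is fixed and $\Delta_{\rm ctx}$ and $\gamma_{\rm comp}$ are bounded below. Their linearized modulus $\lambda_{\rm lin}$ vanishes, as it must for a separated truth with $\kappa>1$. These other labels therefore detect that a cell is singular but give no dimension-free bound on its order.

Their duplicated family also suggests that longer tasks remedy singularity, since its structural rate retains the factor $n^{-1/2}$. Theorem 3.3 shows that this does not extend to all identifiable grammars, because the small exponent applies to $m$ and $n$ alike. On $\mathcal L_\star$, their predictive scale is still $\delta_{m,n}^2=O(d^2\log(mn)/m)$.

## 6. Discussion

Identifiability alone cannot improve the structural exponent beyond $L^{-\Theta(rd^2)}$ in the range of Theorem 3.1. Better guarantees need a condition that excludes these libraries, such as positive linearized observability.

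The results concern worst cases. The libraries are specially constructed, and $L_0$, $d_0$, and $|\mathcal L_\star|$ are very large. Theorem 3.3 bounds a two-point risk and makes no claim about posterior width under $\eta^\star$ alone. We do not determine the best constant in the exponent or the smallest language with order $2^{\Omega(d^2)}$.

## Impact Statement

This work is theoretical. It limits what predictive accuracy can certify about reusable structure in one linear model. It does not show that such extreme behavior is common in trained systems.

## A. Singularity Order and Upper Bounds

This appendix reduces the singularity order to an algebraic exponent by standard mixture arguments.

**Lemma A.1 (Algebraic form of the order).** *If $\gamma_{\rm comp}(\eta^\star)=0$, or if $\Theta^\star$ is not isolated in its fiber under $\Phi$, then $\kappa(\eta^\star)=\infty$. Otherwise $\kappa(\eta^\star)$ is the infimum of the $\kappa$ for which, near $\Theta^\star$,*

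$$\|\Phi(\Theta)-\Phi(\Theta^\star)\|\gtrsim\|\Theta-\Theta^\star\|^\kappa.$$

*Proof.* Both distances in (1) are invariant under relabeling. The orbit of $\eta^\star$ is finite, so near $\eta^\star$ the quotient distance equals the distance without relabeling. Moving mass between equal components, or moving within a fiber of $\Phi$, leaves the law unchanged. This proves the first claim.

On good designs, the least-squares estimate from a task with program $z$ is Gaussian with mean $A_z$ and covariance at most $\sigma^2(1-\delta)^{-1}I$. Add independent noise to make the covariance exactly this, and let $\varphi$ be the corresponding centered density. Data processing gives

$$\bar h_X(\eta,\eta^\star)\ge2^{-3/2}\|f_\eta-f_{\eta^\star}\|_1,\qquad f_\eta=\sum_z\pi_z\varphi(\cdot-A_z). \tag{2}$$

The map $(\pi,(A_z))\mapsto f_\eta$ is continuously differentiable into $L^1$. Its derivative is injective when the $A_z^\star$ are distinct. Indeed, after division by $\varphi$, a linear relation becomes a vanishing sum of distinct exponentials with affine coefficients, so all coefficients vanish.

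In the other direction, revealing the program gives

$$\bar h_X^2\le{\rm KL}(\pi^\star\|\pi)+\frac{(1+\delta)n}{2\sigma^2}\max_z\|A_z-A_z^\star\|_F^2.$$

Hence $\bar h_X\asymp\|\pi-\pi^\star\|_1+\|\Phi(\Theta)-\Phi(\Theta^\star)\|$ locally for fixed $n$, which proves the lemma. □

**The general upper bound.** Gwoździewicz's theorem states that a real polynomial of degree $q$ in $N$ variables with a strict local minimum $f(0)=0$ satisfies $f(x)\gtrsim\|x\|^{(q-1)^N+1}$ near zero (see also Kollár, 1999, Theorem 2). Apply it to $\sum_z\|A_z-A_z^\star\|_F^2$. In the second case of Lemma A.1 it gives

$$\kappa\le\tfrac12\big((2L-1)^{rd^2}+1\big)\le(2L)^{rd^2}.$$

In particular,

$$\text{rigidity, }(\tau,C)\text{-flatness, and }\gamma_{\rm comp}>0\quad\Longrightarrow\quad\tau\le\kappa<\infty. \tag{3}$$

**Scalar modules.** Let $d=1$ and $\kappa<\infty$, and put $S=\{a:A_a^\star\ne0\}$. For programs using only $S$, the numbers $\log|A_z|$ are linear in $(\log|A_a|)_{a\in S}$. Moving along a kernel vector of this map would change no program, so the map is injective. Thus $\|\Phi(\Theta)-\Phi(\Theta^\star)\|\gtrsim|A_a-A_a^\star|$ for $a\in S$.

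For $a\notin S$, moving $A_a$ alone must change some program. That program contains $a$ and uses only $S\cup\{a\}$, so its value is $\gtrsim|A_a|^L$ in modulus. Hence $\kappa\le L$. Equality holds for $A_1^\star=0$ with program $A_1^L$, when the other modules have distinct nonzero values and singleton programs.

## B. Construction of the Matrix System

This appendix proves Theorem 3.4. We work over $\mathbb C$ until the last step. Set

$$s=k^2+1,\qquad\rho=\frac{s}{2k}>3,\qquad M=\Big\lfloor\frac{D}{20ks}\Big\rfloor\ge1,\qquad w=kM.$$

Then $M\ge D/(40ks)$. An *array* is a finitely supported function on $\mathbb Z^2$. Its indices are written $p=(a,b)$, and $b$ is the row. Put $\mathcal B=\{0,\dots,M-1\}^2$.

### B.1. Clock-and-shift coordinates and filters

Index the standard basis by $\mathbb Z/D$, and let

$$\omega=e^{2\pi i/D},\qquad Ue_j=\omega^je_j,\qquad Ve_j=e_{j+1},\qquad W_{a,b}=U^aV^b.$$

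The unitaries $W_p$, for $p\in(\mathbb Z/D)^2$, form an orthogonal basis of the matrices. They satisfy $W_{a,b}W_{a',b'}=\omega^{-ba'}W_{a+a',b+b'}$. For an array $x$, write

$$[x]_{\alpha,\alpha'}=\sum_{a,b}x_{a,b}W_{\alpha a,\alpha'b}.$$

For $c\not\equiv0\pmod D$, let $R_ce_j=e_{cj}$. Conjugation by $R_c$ sends $W_{a,b}$ to $W_{a/c,cb}$, with division modulo $D$. Therefore

$$R_k[x]_{k,k}R_k^{-1}=[x]_{1,k^2},\qquad R_k^{-1}[x]_{k,k}R_k=[x]_{k^2,1}. \tag{4}$$

Let $\langle b\rangle$ denote the residue of $b$ in $(-D/2,D/2)$.

**Lemma B.1 (Filters).** *Let $q,v$ be positive integers with $6v\le D$. There is a linear map $\mathcal F_{q,v}$, a sum of at most $q\lceil D/v\rceil^2$ maps $Y\mapsto PYP'$ with $P,P'$ orthogonal projections, such that:*

1. *it fixes $W_{a,b}$ if $|\langle b\rangle|\le v$ and $q\mid\langle b\rangle$;*
2. *it annihilates $W_{a,b}$ if $|\langle b\rangle|\ge3v$ or $q\nmid\langle b\rangle$;*
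3. *its range lies in the span of the $W_{a,b}$ with $|b|<3v$ and $q\mid b$.*

*There is also such a map $\mathcal F'_{q,v}$ with the roles of $a$ and $b$ exchanged.*

*Proof.* Partition $\{0,\dots,D-1\}$ into $\lceil D/v\rceil$ intervals of at most $v$ elements. Call an ordered pair of intervals *near* if it contains a position $(i,j)$ with $|\langle i-j\rangle|\le v$. Throughout a near pair, $|\langle i-j\rangle|<3v$ and $\langle i-j\rangle-(i-j)$ is constant.

Let $\mathcal F_{q,v}$ keep the entries in near pairs for which $q\mid\langle i-j\rangle$, and erase all others. Within one pair, the kept positions form at most $q$ disjoint product sets, one for each class of $i$ modulo $q$. This gives the representation. The three properties follow because, for fixed $b$, the $W_{a,b}$ span the matrices supported on $i-j\equiv b$.

Conjugation by the unitary Fourier matrix sends $W_{a,b}$ to a multiple of $W_{b,-a}$. Transporting $\mathcal F_{q,v}$ by it gives $\mathcal F'_{q,v}$. □

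Put $\mathcal P_{q,v}=\mathcal F'_{q,v}\mathcal F_{q,v}$. On matrices whose $W$-indices lie in $[-v,v]^2$, this map keeps exactly the indices in $q\mathbb Z^2$.

### B.2. Averaging forms

Define polynomial maps on arrays by

$$(\mathsf P_jx)_p=\sum_{p_1+\dots+p_j=jp}\chi\,x_{p_1}\cdots x_{p_j}\quad(j=k,s),\qquad
(\mathsf Gx)_{a,b}=\sum_{\substack{a_1+k^2a_2=sa\\k^2b_1+b_2=sb}}\chi\,x_{p_1}x_{p_2}.$$

Each $\chi$ has modulus one and depends only on the summation indices. It is the phase obtained by expanding $[x]_{s,s}^k$ for $\mathsf P_k$, $[x]_{k,k}^s$ for $\mathsf P_s$, and $[x]_{1,k^2}[x]_{k^2,1}$ for $\mathsf G$. Put

$$\mathsf S=\mathsf P_k\circ\mathsf G,\qquad\mathsf T=\mathsf P_s.$$

Their degrees are $2k$ and $s$. In every sum, each output coordinate is a weighted average of the input coordinates, with positive weights. Thus each form preserves support in any axis-parallel rectangle.

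Set $v=3sw$, so that $6v\le D$. For $x$ supported in $(-3M,3M)^2$, all the products below have indices in $[-v,v]^2$. Hence

$$\begin{gathered}
\mathcal P_{s,v}\big([x]_{1,k^2}[x]_{k^2,1}\big)=[\mathsf Gx]_{s,s},\\
\mathcal P_{ks,v}\big([\mathsf Gx]_{s,s}^k\big)=[\mathsf Sx]_{ks,ks},\qquad
\mathcal P_{ks,v}\big([x]_{k,k}^s\big)=[\mathsf Tx]_{ks,ks}.
\end{gathered} \tag{5}$$

**Lemma B.2 (Extreme rows).** *If $x\ne0$, then $x$, $\mathsf Sx$, and $\mathsf Tx$ have the same highest and lowest nonzero rows. In each of these rows, their leftmost nonzero positions agree, as do their rightmost ones.*

*Proof.* It suffices to treat $\mathsf G$ and $\mathsf P_j$. An average with positive weights is extreme only when every input is extreme. Apply this first to rows and then within an extreme row. At each of the stated positions $p$, the only contribution is a phase times a power of $x_p$. Beyond those positions there is none. □

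**Lemma B.3 (Dominance of pure powers).** *Let $\ell(a,b)=Mb+a$ and $0<\theta<1$. Suppose that $x$ is supported on $\mathcal B$ and*

$$e^{-3}\le|x_p|\,\theta^{-\rho^{\ell(p)}}\le e^3\qquad(p\in\mathcal B).$$

*If $\mathsf F\in\{\mathsf G,\mathsf P_k,\mathsf P_s\}$ has degree $j$, then for $p\in\mathcal B$,*

$$(\mathsf Fx)_p=\chi_px_p^j(1+\epsilon_p).$$

*Here $\chi_p$ is a phase independent of $x$, and $|\epsilon_p|$ is bounded by a function of $(k,\theta)$ that tends to zero with $\theta$.*

*Proof.* Consider a contributing tuple other than $(p,\dots,p)$. Put $\Delta_i=\ell(p_i)-\ell(p)$ and $\Gamma=\sum_i(\rho^{\Delta_i}-1)$. The vector $\Delta\ne0$ determines the tuple. If $\Gamma>0$, the ratio of its term to $x_p^j$ has modulus at most $e^{6j}\theta^\Gamma$.

For $\mathsf P_j$ we have $\sum_i\Delta_i=0$. Since $\rho>3$, every integer $q$ satisfies $\rho^q-1\ge q+\max(q,0)$. Thus $\Gamma\ge\|\Delta\|_1/2$, and

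$$|\epsilon_p|\le e^{6j}\sum_{0\ne\Delta\in\mathbb Z^j}\theta^{\|\Delta\|_1/2}\longrightarrow0.$$

For $\mathsf G$, if $b_1\ne b_2$ then one input lies in a row above $p$. Otherwise both lie in the row of $p$, and one is to its right. In either case $q=\max_i\Delta_i\ge1$, and $\Gamma\ge3^q-2\ge q$. Either input determines the other, so there are at most two tuples for each $q$. Therefore $|\epsilon_p|\le2e^{12}\theta/(1-\theta)$. □

### B.3. The equations

We store many arrays in each unknown, so that the occupied fraction of coordinates does not decrease with $k$. Let

$$\mathcal O=\{4wi+i':0\le i<3s,\ 0\le i'<k\}.$$

For $1\le i\le u$ and $o\in\mathcal O^2$, define the *slot*

$$Y_{i,o}=\mathcal P_{k,w}(W_o^{-1}Y_i).$$

Slots are formulas in the unknowns, not additional unknowns. The first equations are

$$Y_i=\sum_{o\in\mathcal O^2}W_oY_{i,o},\qquad
\mathcal F_{k,w}Y_{i,o}=Y_{i,o}=\mathcal F'_{k,w}Y_{i,o}. \tag{6}$$

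**Lemma B.4 (Storage).** *Under (6), each slot equals $[x]_{k,k}$ for an array supported in $(-3M,3M)^2$, and $Y=0$ if all slots vanish. Conversely, for any arrays $x^{i,o}$ supported in $\mathcal B$, the matrices $Y_i=\sum_oW_o[x^{i,o}]_{k,k}$ satisfy (6) and have slots $[x^{i,o}]_{k,k}$.*

*Proof.* The first statement follows from Lemma B.1(3) and the first equation in (6).

For the converse, take distinct $o,o'\in\mathcal O$ and $0\le b<M$. If $o,o'$ have the same first index, then $o'-o+kb$ has modulus less than $w$ and is not divisible by $k$. Otherwise its distance from $D\mathbb Z$ exceeds $3w$, because $12sw\le D$. So, in one coordinate or the other, Lemma B.1(2) removes each term belonging to another slot. Lemma B.1(1) keeps the terms of the chosen slot. □

Divide the $9s^2k^2u$ slots into $J=3s^2k^2u$ triples $(Q_j,H_j,\Lambda_j)$. Impose

$$VH_j=H_jV,\qquad U\Lambda_j=\Lambda_jU,\qquad V\Lambda_j=\Lambda_jV. \tag{7}$$

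Under (6) and (7), we can write

$$Q_j=[x^j]_{k,k},\qquad H_j=\sum_{|b|<3M}g_b^jV^{kb},\qquad\Lambda_j=\nu_jI.$$

The sequence $g^j$ will join consecutive rows of $x^j$, and $\nu_j$ will join consecutive arrays.

Put $\bar U=U^{ks}$, $\bar V=V^{ks}$, and $\widetilde H_j=R_sH_jR_s^{-1}$. The remaining equations are

$$\begin{aligned}
&\mathcal P_{ks,v}\Big(\big(\mathcal P_{s,v}(R_kQ_jR_k^{-2}Q_jR_k)\big)^k\Big)-\bar U\,\mathcal P_{ks,v}(Q_j^s)\\
&\qquad=\widetilde H_j-\bar U^M\widetilde H_j\bar V^{-1}+\Lambda_j-\Lambda_{j+1}\bar U^M\bar V^{M-1},
\end{aligned} \tag{8}$$

for $1\le j\le J$, with $\Lambda_{J+1}=0$.

Under (6) and (7), both sides have indices in $[-v,v]^2$, and these indices are distinct modulo $D$. By (4) and (5), equation (8) is then equivalent to

$$(\mathsf Sx^j)_{a,b}-(\mathsf Tx^j)_{a-1,b}
=\mathbf 1_{a=0}\big(g_b^j+\nu_j\mathbf 1_{b=0}\big)-\mathbf 1_{a=M}\big(g_{b+1}^j+\nu_{j+1}\mathbf 1_{b=M-1}\big) \tag{9}$$

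for all $(a,b)\in\mathbb Z^2$.

### B.4. Rigidity

**Proposition B.5 (Unique solution).** *The only solution of (6)–(8) is $Y=0$.*

*Proof.* Zero is a solution. For uniqueness, we show that $\nu_{j+1}=0$ forces $x^j$, $g^j$, and $\nu_j$ to vanish. Downward induction from $\nu_{J+1}=0$ and Lemma B.4 then finish the proof. Drop the index $j$.

Suppose that $x\ne0$, with lowest and highest nonzero rows $b^-\le b^+$. By Lemma B.2, the left side of (9) vanishes outside $b^-\le b\le b^+$. In each extreme row it has at least two nonzero entries. One is at the leftmost position of $x$, and the other is one step past the rightmost.

Row $b$ of the right side has only two possible nonzero entries,

$$g_b+\nu\mathbf 1_{b=0}\qquad\text{and}\qquad-g_{b+1}.$$

Both must therefore be nonzero for $b=b^\pm$. In particular $g_{b^++1}\ne0$, while row $b^++1$ vanishes. This is possible only if $b^++1=0$.

Next, row $b^--1$ vanishes, so $g_{b^-}=0$. The first entry in row $b^-$ can then be nonzero only if $b^-=0$. Thus $b^+=-1<b^-$, a contradiction.

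Hence $x=0$. Column $M$ of (9) now gives $g=0$, and column $0$ gives $\nu=0$. □

### B.5. Flatness

Put $N=JM^2$. Then $N\ge3uD^2/1600\ge uD^2/600$.

**Proposition B.6 (Approximate solutions).** *The system (6)–(8) is $(\rho^N,C_k)$-flat.*

*Proof.* We choose all $x^j$ supported on $\mathcal B$. Number their entries by

$$\ell=(j-1)M^2+Mb+a\in\{0,\dots,N-1\},$$

and write $x_\ell,\mathsf S_\ell,\mathsf T_\ell$ for the corresponding entries of $x^j,\mathsf Sx^j,\mathsf Tx^j$. We first solve

$$\mathsf S_{\ell+1}=\mathsf T_\ell\qquad(0\le\ell<N-1) \tag{10}$$

in the form $x_\ell=\zeta_\ell\,t^{\rho^\ell}e^{\xi_\ell}$, with $|\zeta_\ell|=1$ and complex $|\xi_\ell|\le1$.

Lemma B.3 applies to $x^j$ with $\theta=t^{\rho^{(j-1)M^2}}\le t$. For small $t$ it then applies to $\mathsf Gx^j$ with $\theta^2$. So there is $t_k>0$, depending only on $k$, such that for $t\le t_k$,

$$\mathsf S_\ell=\chi_\ell x_\ell^{2k}(1+\epsilon_\ell),\qquad
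\mathsf T_\ell=\chi_\ell'x_\ell^s(1+\epsilon_\ell'),\qquad
|\epsilon_\ell|,|\epsilon_\ell'|\le\tfrac12.$$

The phases are independent of $x$, and the errors are continuous in $\xi$. Set $\zeta_0=1$, and choose the other $\zeta_\ell$ so that $\chi_{\ell+1}\zeta_{\ell+1}^{2k}=\chi_\ell'\zeta_\ell^s$. Since $2k\rho=s$, (10) follows from

$$\xi_\ell=\frac{\xi_{\ell+1}}\rho+\frac{\log(1+\epsilon_{\ell+1})-\log(1+\epsilon_\ell')}{s}\quad(\ell<N-1),\qquad\xi_{N-1}=0.$$

With principal logarithms, each right side has modulus at most $1/3+2/37<1$. The right sides thus define a continuous self-map of the closed unit polydisc. Brouwer's theorem gives a solution.

Set $\nu_j=(\mathsf Sx^j)_{0,0}$. Set $g_b^j=(\mathsf Sx^j)_{0,b}$ for $1\le b<M$, and $g_b^j=0$ otherwise. Store these arrays by Lemma B.4. Then (6) and (7) hold. In (9), column $0$ holds by definition, and columns $1,\dots,M$ hold by (10), except at $(a,b)=(M,M-1)$ for $j=J$. The other columns vanish.

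The only residual in the system is therefore $\mathsf T_{N-1}$ times a unitary. Its norm is at most

$$2e^st^{s\rho^{N-1}}\le2e^st^{\rho^N}.$$

Distinct slots use disjoint $W$-indices, and each $W$-coefficient of a matrix is bounded by its operator norm. Hence $\|Y\|\ge|x_0|\ge t/e$. After decreasing $t_k$, we also have

$$\|Y\|\le\sum_\ell(|x_\ell|+|\mathsf S_\ell|)\le2\sum_\ell|x_\ell|\le4et.\qquad\square$$

**Proof of Theorem 3.4.** Since $D/w\le40s$, each filter used has at most $ks(40s)^2$ terms. Pad it to exactly this number with zero constants, and give each coefficient its own letter. Also treat $W_o^{\pm1}$ and each displayed product of powers of $U,V,R_k,R_s$ as single constants. The formulas then depend only on $(k,u)$.

All triples share the same constants, so there are $k^{O(1)}$ constants and $uk^{O(1)}$ equations. Each formula is a bounded nesting of sums and products of $k^{O(1)}$ terms. Balanced trees give height $O(\log k)$.

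Finally, replace each complex matrix $P+iP'$ by

$$\begin{pmatrix}P&-P'\\P'&P\end{pmatrix}.$$

This preserves sums, products, and operator norms. Its image is the commutant of the image of $iI$, so we add that constant and one commutation equation per unknown. Propositions B.5 and B.6 carry over, and $\rho^N\ge(k/2)^{uD^2/600}$. □

## C. From Matrix Systems to Grammars

This appendix replaces formulas by programs, reduces the number of symbols, and separates the components. We say that a library *matches* if $\Phi(\Theta)=\Phi(\Theta^\star)$. The symbols $E_{ij}$ denote block matrix units.

### C.1. Evaluating formulas by products

**Lemma C.1 (Formulas as programs).** *Consider a rigid, $(\tau,C)$-flat real system of size $D$ and height $h$, with at most $r'K^2$ letters and $E$ equations. There is a rigid, $(\tau,KC)$-flat pair $(\mathcal L,\Theta^\star)$ on $r'+4$ symbols in dimension $(2K+1)D$. It has $O(r'K^2+E)$ programs, of length $O(K^34^h)$. The language depends only on $r'$, $K$, and the formulas.*

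*Proof.* Use $2K+1$ blocks of size $D$. Four control modules have singleton programs. They are the cyclic block shift, the exchange of the first two blocks, ${\rm diag}(0,I,\dots,I)$, and ${\rm diag}(-I,I,\dots,I)$. Each adjacent exchange, block deletion, or block sign change is a product of $O(K)$ controls. Hence every signed partial permutation of blocks is a product of $O(K^3)$ controls.

Each of the other $r'$ modules has the form

$$A=\begin{pmatrix}I_{KD}&\mathbf Y&0\\0&I_{KD}&0\\0&0&I_D\end{pmatrix}.$$

The $K^2$ blocks of $\mathbf Y$ hold letters. At the truth, constants take their values, and unknown or unused blocks are zero. Include the program $E_{ii}AE_{jj}$ for each block of $A$ that does not hold an unknown. A matching library then has the displayed form and the correct constants.

For distinct $i,j\in\{1,2,3\}$, put $e_{ij}(y)=(I_{3D}+yE_{ij})\oplus0$. If a letter $y$ occupies block $(i',j')$ of $A$, the principal submatrix on blocks $i',j',2K+1$ is $I_{3D}+yE_{12}$. Multiplying by signed partial permutations on both sides gives each $e_{ij}(\pm y)$ as a program of length $O(K^3)$. For $\{i,j,l\}=\{1,2,3\}$, the identities used by Ben-Or and Cleve are

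$$e_{ij}(f+g)=e_{ij}(f)e_{ij}(g),\qquad
e_{ij}(fg)=e_{il}(f)e_{lj}(g)e_{il}(-f)e_{lj}(-g).$$

By induction, every $e_{ij}(\pm f)$ has a program of length $O(K^34^h)$. Include the program for $e_{12}(f)$ for each equation $f=0$.

A library matches exactly when it stores a solution, which proves rigidity. Storing $Y(t)$ preserves the residual norms and multiplies the perturbation norm by a factor in $[1,K]$. This proves flatness. □

### C.2. Reducing the number of symbols

**Lemma C.2 (Packing modules).** *Let $(\mathcal L,\Theta^\star)$ be rigid and $(\tau,C)$-flat, with at most $5r'$ symbols in dimension $d'$. For every $d>7d'$ there is a rigid, $(\tau,5C)$-flat pair on $r'+1$ symbols in dimension $d$. Program lengths grow by a constant factor, and $O(r')$ programs are added. The new language is independent of $d$ and $d'$. Its only singleton is $(1)$, $A_1^\star$ is orthogonal, and all true modules fix a common unit vector.*

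*Proof.* Use seven blocks of size $d'$, numbered $0,\dots,6$, and write $\widehat T=I_{d-7d'}\oplus T$. Let $A_1^\star=\widehat S$, where $S$ is the cyclic block shift. Name the old modules $T_{a,j}$, for $2\le a\le r'+1$ and $1\le j\le5$, and fill unused positions with zero. Set $A_a=\widehat{T_a}$, where

$$T_a=E_{00}-\sum_{j=1}^5E_{jj}+\sum_{j=1}^5T_{a,j}E_{0j}.$$

Whatever the stored blocks are, $T_a^2=I-E_{66}$.

Include the programs $A_1$ and $A_2^2$. In a matching library, their products give $\widehat{I-E_{jj}}$ for every $j$. They therefore give $\widehat0$ and every $\widehat{E_{ij}}$, with bounded length.

For $a\ge2$, include $\widehat0A_a$, $A_a\widehat0$, and $\widehat{E_{ii}}A_a\widehat{E_{jj}}$ for each block not holding an old module. These force the displayed form. Finally, include each old program with $T_{a,j}$ replaced by

$$\widehat{E_{00}}A_a\widehat{E_{j0}}=\widehat{T_{a,j}E_{00}}.$$

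The resulting product contains the old product in block $(0,0)$ and is otherwise constant. Rigidity and flatness follow. Every true module is the identity on the first $d-7d'$ coordinates. □

### C.3. Separating the components

Let $\mathbf c(z)\in\mathbb N^r$ count the occurrences of each symbol in $z$.

**Lemma C.3 (Separation).** *Suppose that $(\mathcal L,\Theta^\star)$ is rigid and flat with exponent $\tau$, and that every $A_z^\star$ is nonzero. Suppose also that $r_0\ge1$ invertible modules have singleton programs. By lengthening the other programs by at most $\lceil|\mathcal L|/r_0\rceil$ and rescaling the modules, one obtains a rigid, flat pair with the same exponent, distinct count vectors, $\gamma_{\rm comp}>0$, and module norms at most $B/2$.*

*Proof.* Keep the $r_0$ singletons. Replace each other program $A_z$ in turn by $A_a^jA_z$, where $a$ is one of those symbols and $1\le j\le\lceil|\mathcal L|/r_0\rceil$. There are at least $|\mathcal L|$ candidate count vectors, so one is unused. In a matching library the added factors have their true values and can be canceled. They are also constant along the perturbations to which we apply the lemma. More generally, they vary by $O(t^\tau)$ because they are singleton programs. Thus rigidity and the flatness exponent persist.

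Rescaling $A_a$ by $\lambda_a>0$ multiplies $A_z$ by the monomial $\lambda^{\mathbf c(z)}$, and preserves both properties. These monomials are distinct and the operators are nonzero. A generic small $\lambda$ therefore separates all components. □

**Proposition C.4 (Realization).** *Let $r\ge2$ and $r'=\lfloor r/2\rfloor$, and take a system as in Lemma C.1. For every $d\ge22KD$ there is a grammar with $r$ modules in dimension $d$ that satisfies $\tau\le\kappa<\infty$. Its programs have length at most $C_1(K^34^h+E/r)$, where $C_1$ is absolute.*

*Proof.* Apply Lemmas C.1 and C.2, using $r'+4\le5r'$ and $7(2K+1)D<22KD$. Add $r-r'-1$ identity modules with singleton programs. All operators fix a nonzero vector. There are $O(rK^2+E)$ programs and $r-r'\ge r/2$ invertible singleton modules. Apply Lemma C.3, choose uniform weights, and use (3). □

## D. Proofs of the Lower Bounds

### D.1. Proof of Theorem 3.1

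The upper bound and the scalar case are in Appendix A. We divide the lower bound into three ranges, and put $r'=\lfloor r/2\rfloor$.

**Large dimension.** For an integer $k\ge6$, set $K=k^\beta$ and $u=r'K^2-K\ge r'K^2/2$. When $d\ge88K$, Bertrand's postulate gives a prime

$$\frac d{88K}\le D\le\frac d{44K}. \tag{11}$$

If $D\ge20k(k^2+1)$, Theorem 3.4 gives a system of size $2D$ with at most $r'K^2$ letters. Proposition C.4 realizes it in dimension $d$ with depth at most $2C_1K^4$.

There is therefore an absolute integer $\beta'\ge2$ such that the construction fits whenever $\min(d,L)\ge k^{\beta'}$. It gives

$$\log\kappa_{\max}\ge\frac{uD^2}{600}\log\frac k2\ \gtrsim\ rd^2\log k.$$

Put $d_1=6^{\beta'}$. Taking $k=\lfloor\min(d,L)^{1/\beta'}\rfloor$ proves the theorem for $d\ge d_1$ and $d_1\le L\le d^8$.

**Large depth.** Let $d\ge d_1$ and $L>d^8$. Take $K=\lfloor d/22\rfloor$, $u=r'K^2$, and $k=\lfloor L^{1/4}\rfloor$. Use the classical scalar chain

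$$y_{i+1}-y_i^k=0\quad(1\le i<u),\qquad y_u^k=0. \tag{12}$$

It is rigid, and $y_i=t^{k^{i-1}}$ shows that it is $(k^u,1)$-flat. Its height satisfies $4^h\le16k^2$. Proposition C.4 gives depth at most $17C_1L^{7/8}$, which is at most $L$ for large $L$. Thus $\log\kappa_{\max}\ge u\log k\gtrsim rd^2\log L$.

**Bounded dimension.** Let $2\le d<d_1$ and $k=L-12$. It suffices to prove $\kappa_{\max}\ge k^{r/7}$. Here $E_{ij}$ are ordinary matrix units. Put

$$P=I-E_{22},\qquad R=(e_1+e_2)(e_1+e_2)^\top,\qquad T=\begin{pmatrix}1&1\\-1&0\end{pmatrix}\oplus I.$$

For $r\ge4$, let $u=\lfloor r/4\rfloor\ge r/7$. Take $P,R,T$ and $r-u-3$ identity modules, each with a singleton program. The remaining modules $A_1,\dots,A_u$ have true value $E_{11}$. Include

$$PA_i,\quad A_iP\quad(i\le u),\qquad RA_i^kTA_{i+1}R\quad(i<u),\qquad A_u^k.$$

The first two force $A_i=E_{11}+y_iE_{22}$. The others then equal $(1+y_{i+1}-y_i^k)R$ and $E_{11}+y_u^kE_{22}$, so they impose (12). All true values are nonzero. There are at most $2r$ programs and at least $r/4$ invertible singleton modules. Lemma C.3 adds at most eight symbols to a program, so the depth is at most $k+12=L$. By (3), $k^u\le\kappa<\infty$.

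For $r\le3$, take $A_1^\star=P$ with programs $A_1^k$ and $A_1^{k+1}$. Let the other modules be identities with singleton programs. Matching gives $A_1P=PA_1=P$, so $A_1=P+yE_{22}$ with $y^k=0$. Lemma C.3 and (3) give $k\le\kappa<\infty$ at depth at most $L$. □

### D.2. Proof of Theorem 3.2

**The language.** Take $r=2$, $k=6$, $u=1$, and $K=6^\beta$, and choose $D$ by (11). For large $d$, Theorem 3.4 applies with

$$\tau=3^{D^2/600}\ge2^{cd^2}.$$

Follow Proposition C.4, stopping before the rescaling. The resulting language $\{z_1,\dots,z_q\}$ is independent of $d$ and has distinct count vectors. Order it so that its only singleton is $z_q=(1)$. The module norms and the flatness constant are bounded absolutely, and both true modules fix a unit vector $e$.

Let $\ell_0$ be the largest program length, and put $n_i=3^i\ell_0$ for $1\le i\le q$. Form $\mathcal L_\star$ by adding programs $z_i'$ with

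$$A_{z_i'}=A_1^{n_i}A_{z_i}.$$

Call the original programs group $0$, call $\{z_i'\}$ group $i$, and put $n_0=0$. Lengths in group $i$ lie in $(n_i,n_i+\ell_0]$. All count vectors are therefore still distinct, and $z_q'$ is the longest program. Rigidity and flatness persist.

Rescale the modules by $2^{-j}$ and $3^{-j}$, choosing $j=j(B)\ge1$ so that their norms are at most $B/2$. The flatness constant now depends only on $B$. Give the programs equal weights.

**Separation and order.** We have

$$A_z^\star e=2^{-j\mathbf c_1(z)}\,3^{-j\mathbf c_2(z)}\,e. \tag{13}$$

These eigenvalues are distinct and independent of $d$, which bounds $\gamma_{\rm comp}$ below. The singleton $(1)$ supplies the empty context, so

$$\Delta_{\rm ctx}\ge(2^{-j}-3^{-j})^2/|\mathcal L_\star|.$$

This proves part 1. Part 3 follows from (3) and the upper bound in Appendix A.

**Global identifiability.** Suppose that $f_\eta=f_{\eta^\star}$, allowing zero weights in $\eta$. Fourier transformation shows that the two mixing measures agree. The true measure has $|\mathcal L_\star|$ distinct atoms, so there is a bijection $\psi$ of $\mathcal L_\star$ with $A_z=A_{\psi(z)}^\star$ and $\pi_z=\pi^\star_{\psi(z)}$.

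Apply $A_{z_q'}=A_1^{n_q+1}$ to $e$. By (13) and unique factorization,

$$\mathbf c(\psi(z_q'))=(n_q+1)\,\mathbf c(\psi(z_q)).$$

No program is longer than $n_q+1$, so $\psi(z_q)$ is a singleton. Thus $A_1=A_1^\star$. Applying $A_{z_i'}=A_1^{n_i}A_{z_i}$ to $e$ now gives

$$\mathbf c(\psi(z_i'))-\mathbf c(\psi(z_i))=(n_i,0).$$

Let these two programs lie in groups $g'$ and $g$, respectively. Then $|n_{g'}-n_g-n_i|<\ell_0$, and hence $n_{g'}-n_g=n_i$. A difference of two powers of three is even, so $g=0$ and $g'=i$. Therefore $\psi(z_i')=z_i'$, and distinctness of counts gives $\psi(z_i)=z_i$. So $\psi$ is the identity, and rigidity gives $\eta=\eta^\star$.

The continuous function $\|f_\eta-f_{\eta^\star}\|_1$ thus vanishes only at $\eta^\star$ on the compact closure of the parameter space. By (2), this gives the uniform separation in part 2. Equality of grouped laws implies equality of conditional laws for almost every design. Good designs have positive probability, so (2) also gives identifiability. □

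### D.3. Proof of Theorem 3.3

Let $C=C(B)\ge1$ be the flatness constant in Appendix D.2. Enlarge $d_0$ so that $\tau\ge d$. Choose

$$t=\frac{\min\{1,B\}}{2C}\,\min\Big\{1,\frac{\sigma^2}{mn}\Big\}^{1/(2\tau)},\qquad\eta'=(\pi^\star,\Theta(t)).$$

The perturbed modules have norm at most $B/2+Ct\le B$. Since $(1)$ is the only singleton, $\mathcal L_\star$ has no nontrivial relabeling symmetry. Hence $d_q(\eta',\eta^\star)\ge t/C$.

Revealing the programs can only increase relative entropy. The divergence between the two laws of the full dataset is therefore at most

$$\frac{mn}{2\sigma^2}\sum_z\pi_z^\star\|A_z(\Theta(t))-A_z^\star\|_F^2
\le\frac{mn}{2\sigma^2}\,dC^2t^{2\tau}\le\frac d2\,4^{-\tau}\le\frac12.$$

By Pinsker's inequality, their total variation distance is at most $1/2$. Le Cam's two-point inequality bounds the risk below by $d_q(\eta',\eta^\star)(1-{\rm TV})/4$ (Tsybakov, 2009, Chapter 2). The risk is thus at least $t/(8C)$. Since $1/(2\tau)\le2^{-cd^2}$, decreasing $c_B$ if necessary gives the stated bound. □
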